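\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}_\mu}
\newcommand{\NX}{\mathcal{N}_{\X}}
\newcommand{\TX}{\mathcal{T}_{\X}}
\newcommand{\tp}{^\top}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\res}{res}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

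\title{A Stabilized Partial Envelope for Degenerate Optimization Problems with Nonconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth function over $\X\cap\M$, where $\X$ is compact and convex and $\M=\{x: c(x)=0\}$. Hu, Liu, Toh and Xiao removed the constraint $x\in\X$ with a forward-backward semi-envelope. They proved that it preserves stationary points near the feasible set, assuming constraint nondegeneracy and a smooth projective mapping for $\X$. We extend their envelope and prove the equivalence for every compact convex set, with nondegeneracy replaced by an error bound and a constant rank condition on $c$ alone. The new envelope is Lipschitz smooth even when the Lagrange multipliers have no continuous selection. It also preserves local minimizers, global minimizers and quadratic growth. Its evaluation involves a concave maximization. Given a projective mapping, the dimension of this maximization is at most the degree of degeneracy, and for nondegenerate problems the original envelope is recovered. Finally, we show that every envelope of the original closed form fails on an example satisfying Robinson's condition, and that the error bound is necessary for our equivalence to hold uniformly in the objective.
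\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\tag{NCP}\label{NCP}
\min_{x\in\X}\ f(x)\qquad\text{s.t.}\quad x\in\M:=\{x\in\R^n: c(x)=0\},
\end{equation}
where $\X\subset\R^n$ is a compact convex set, accessed through its projection $\Pi_\X$. The feasible set $\K:=\X\cap\M$ is nonempty throughout. Our hypotheses are the following.

\begin{assumpt}\label{Af}
\begin{enumerate}
\item The maps $f:\R^n\to\R$ and $c:\R^n\to\R^p$ are twice differentiable, and $\nabla f$ and $\nabla c$ are locally Lipschitz.
\item There is $\kappa>0$ such that $\dist(w,\K)\le\kappa\norm{c(w)}$ for all $w\in\X$.
\item Each point of $\K$ has a neighborhood on which $\nabla c$ has constant rank.
\end{enumerate}
\end{assumpt}

By compactness, the error bound (2) only has to be checked near each feasible point. Conditions (2) and (3) both follow from Robinson's condition, $\nabla c(x)\tp\TX(x)=\R^p$ for $x\in\K$ \cite{Rob}. They also hold whenever $\X$ is a polytope and $c$ is affine \cite{Hof}.

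Without the equality constraints, the forward-backward envelope \cite{PB,STP} turns \eqref{NCP} into a smooth unconstrained problem. Hu, Liu, Toh and Xiao \cite{HLTX} carried this idea over to \eqref{NCP}. They assume constraint nondegeneracy,
\begin{equation}\label{nondeg}
\nabla c(x)\tp\lin(\TX(x))=\R^p\qquad\text{for all }x\in\K,
\end{equation}
which is stronger than Robinson's condition. Following \cite{XTWT}, they also require a \emph{projective mapping}: a locally Lipschitz smooth field $Q$ of positive semidefinite matrices whose null space at each $x\in\X$ equals the span of $\NX(x)$. For a fixed $L_\tau>0$, put
\begin{equation}\label{defD}
\tau(x):=L_\tau\big(\norm{c(x)}^2+\dist(x,\X)^2\big),\qquad
D(x):=\nabla c(x)\tp Q(x)\nabla c(x)+\tau(x)I_p .
\end{equation}
With $J:=I_n-\nabla c\,D^{-1}\nabla c\tp Q$, their semi-envelope is
\begin{equation}\label{old}
\psi_\mu(x):=\min_{w\in\X}\ f(x)+\inner{J(x)\nabla f(x),w-x}+\frac1{2\mu}\norm{w-x}^2 .
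\end{equation}
Their main result \cite[Proposition 3.9, Theorems 3.10 and 3.12]{HLTX} says that, for small $\mu$, the stationary points of $\psi_\mu$ over $\M$ near $\K$ are those of \eqref{NCP}, and that approximate stationarity transfers as well.

Both hypotheses are restrictive. Condition \eqref{nondeg} fails whenever a vertex of a polytope $\X$ is feasible, and some compact convex sets have no projective mapping. The reason for them is that \eqref{old} needs a smooth function of $x$ that returns a Lagrange multiplier at every stationary point. Differentiable exact penalties of Fletcher's type \cite{Fle,AFS} rely on linear independence conditions for the same reason.

Several approaches work under weaker conditions but give something different. The penalty of \cite{XTWT} is exact under a constant rank version of \eqref{nondeg}, and it keeps the constraint $x\in\X$. Jia, Lerch, Streif and Schaller \cite{JLSS} need only asymptotic regularity. However, they assume that a constraint dissolving mapping is given, and their equivalence concerns feasible points. Zuo, Lin, Liu and Xu \cite{ZLLX} smooth $\norm{c}$ by a Huber function, which yields approximate feasibility for each fixed smoothing parameter. The Moreau envelope of the nonsmooth exact penalty is smooth (see \cite{DP}), but each evaluation is an optimization problem in the nonlinear functions $f$ and $c$. This leaves the following question.
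\begin{quote}
Does a degenerate problem \eqref{NCP} have a smooth and exact semi-envelope whose value at $x$ uses $f$, $c$ and their gradients only at $x$?
\end{quote}

We answer it affirmatively. We ask only the following of $Q$, so that $Q\equiv0$ is admissible for every $\X$.

\begin{assumpt}\label{AQ}
The mapping $Q:\R^n\to\mathbb S^{n\times n}_+$ is differentiable and locally Lipschitz, and $Q(x)\nu=0$ for all $x\in\X$ and $\nu\in\NX(x)$.
\end{assumpt}

Fix any $\delta>0$ and any $C^\infty$ function $\omega:\R\to\R$ with $\omega(t)=1/t$ for $t\ge\delta$. Applying $\omega$ to the eigenvalues of $D(x)$, define
\begin{equation}\label{defB}
\begin{gathered}
E(x):=\omega(D(x)),\qquad B(x):=I_p-D(x)E(x),\\
\hat\lambda(x):=-E(x)\nabla c(x)\tp Q(x)\nabla f(x),\qquad
\lambda(x,y):=\hat\lambda(x)+B(x)y .
\end{gathered}
\end{equation}
Thus the multiplier is explicit in the directions where $D(x)$ is safely invertible, and a dual variable $y$ supplies the rest. Let
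\begin{gather*}
\ell(x,w):=c(x)+\nabla c(x)\tp(w-x),\qquad r(x,w):=\big(\norm{w-x}^2+\norm{c(x)}^2\big)^{1/2},\\
\Y:=\Big\{y\in\R^p:\norm y^2\le\frac1{2\mu}\Big\},\qquad \alpha(y):=\frac1\mu-\norm y^2,
\end{gather*}
and
\begin{equation}\label{defPhi}
\Phi(x,w,y):=f(x)+\inner{\nabla f(x),w-x}+\inner{\lambda(x,y),\ell(x,w)}+\frac{\alpha(y)}2\,r(x,w)^2 .
\end{equation}
The \emph{stabilized semi-envelope} problem is
\begin{equation}\tag{SSE}\label{SSE}
\min_{x\in\M}\ \Psi_\mu(x),\qquad\text{where}\quad \Psi_\mu(x):=\min_{w\in\X}\max_{y\in\Y}\Phi(x,w,y).
\end{equation}
For fixed $y\in\Y$, the minimizer in $w$ costs one projection:
\begin{equation}\label{defw}
w_\mu(x,y):=\Pi_\X\Big(x-\frac{\nabla f(x)+\nabla c(x)\lambda(x,y)}{\alpha(y)}\Big).
\end{equation}

The essential term in \eqref{defPhi} is $-\frac12\norm y^2r(x,w)^2$. Quadratic dual regularization is the basis of Nesterov's smoothing \cite{Nes}, and weighting it by a residual is the idea of stabilized SQP \cite{Wri,Hag}. Here the weight is the squared residual of the subproblem itself. It vanishes at stationary points, so it introduces no bias there. Elsewhere, $y$ varies at a rate of order at most $1/r$ and enters $\nabla\Psi_\mu$ only through terms of order $r$. These two effects cancel, which makes the gradient Lipschitz.

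Our main result is Theorem \ref{main}. Under Assumptions \ref{Af} and \ref{AQ} and for all small $\mu$, problems \eqref{NCP} and \eqref{SSE} have the same stationary points in a neighborhood of $\K$ that does not depend on $\mu$. Approximate stationarity transfers with the same orders as in \cite{HLTX}. Under the hypotheses of \cite{HLTX} and for small $\delta$, we have $\Psi_\mu=\psi_\mu$ on $\M$ (Proposition \ref{rank}), so their equivalence theorem is a special case, up to the values of the constants. (Their threshold for $\mu$ also requires $\nabla f$ to be Lipschitz near $\X$.)

Theorem \ref{minimizers} adds the equivalence of global minimizers, local minimizers and second-order growth, which \cite{HLTX} does not address. Both theorems remain true if the constraint $x\in\M$ is dropped from \eqref{SSE}, and Assumption \ref{Af}(3) is then unnecessary. The price of degeneracy is the maximization over $y$. Proposition \ref{closedform} shows that one cannot avoid it by replacing $J\nabla f$ in \eqref{old} with another differentiable vector field.

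Section 2 fixes notation. Section 3 proves the equivalence, analyzes a projected gradient method and bounds the cost of an evaluation. Section 4 gives examples and examines the sharpness of the hypotheses, and Section 5 concludes.

\section{Preliminary}
\subsection{Notation}
Norms are Euclidean norms or the induced operator norms. The transposed Jacobian of a map $F$ is $\nabla F$, so $\nabla c(x)\in\R^{n\times p}$. We write $A^\dagger$ for the pseudo-inverse of $A$, and $\mathbb S^{n\times n}_+$ for the symmetric positive semidefinite matrices. The tangent and normal cones of $\X$ are $\TX(x)$ and $\NX(x)$, and $\lin(\TX(x)):=\TX(x)\cap-\TX(x)=\NX(x)^\perp$. We put $\U_\rho:=\{x:\dist(x,\K)\le\rho\}$. We say that \emph{the data are Lipschitz smooth} if $\nabla^2f$, all $\nabla^2c_i$ and the derivative of $Q$ are locally Lipschitz.

\subsection{Stationarity}
For $w\in\X$, let $\res(w):=\dist\big(0,\nabla f(w)+\range(\nabla c(w))+\NX(w)\big)$.

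\begin{defin}
A point $x\in\K$ is a first-order stationary point of \eqref{NCP} if $0\in\nabla f(x)+\range(\nabla c(x))+\NX(x)$. It is B-stationary if $\inner{\nabla f(x),z-x}\ge-o(\norm{z-x})$ as $z\to x$ in $\K$. A point $w\in\X$ is $\varepsilon$-stationary if $\res(w)\le\varepsilon$ and $\norm{c(w)}\le\varepsilon$.
\end{defin}

Every local minimizer is B-stationary. In what follows, $\cS$ denotes either $\M$ or $\R^n$, and we set $P_\M(x):=I_n-\nabla c(x)\nabla c(x)^\dagger$ and $P_{\R^n}(x):=I_n$.

\begin{defin}
A point $x\in\cS$ is a first-order stationary point of a differentiable function $h$ over $\cS$ if $P_\cS(x)\nabla h(x)=0$.
\end{defin}

\section{Stabilized Semi-Envelope for (NCP)}
Section 3.1 collects elementary bounds, and Section 3.2 proves smoothness and exactness. Section 3.3 treats the gradient method, and Section 3.4 the choice of $Q$.

\subsection{Basic constants}
Fix any compact convex set $\W\supseteq\{x:\dist(x,\X)\le1\}$. We always take $0<\mu\le1$. The letter $C$ denotes positive constants that may change from line to line. They depend on the problem data, $Q$, $\omega$, $L_\tau$ and $\W$, but never on $\mu$ or on the points considered. Under Assumption \ref{Af}(2), we set
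\[
\beta:=1+\kappa\max_{x\in\W}\norm{\nabla f(x)},\qquad \mu_0:=\frac1{2\beta^2}.
\]
For $\mu\le\mu_0$, the set $\Y$ contains the ball of radius $\beta$. For $y\in\Y$ we have $\frac1{2\mu}\le\alpha(y)\le\frac1\mu$. Assumption \ref{Af}(1) gives, for $x,x'\in\W$,
\begin{equation}\label{taylor}
\norm{c(x')-\ell(x,x')}+|f(x')-f(x)-\inner{\nabla f(x),x'-x}|\le C\norm{x'-x}^2 .
\end{equation}

Under Assumption \ref{Af}(3), $\nabla c^\dagger$ is continuous near $\K$. By the constant rank theorem, near each point of $\K$ the map $c$ is a coordinate projection up to $C^1$ diffeomorphisms. Since $\K$ is compact, there is $\rho_0\in(0,1]$ such that
\begin{equation}\label{manifold}
\norm{\nabla c(x)^\dagger}\le C,\qquad \dist(x,\M)\le C\norm{c(x)}\qquad(x\in\U_{\rho_0}),
\end{equation}
and such that, near each $x\in\M\cap\U_{\rho_0}$, the set $\M$ is a $C^1$ manifold with tangent space $\range(P_\M(x))$.

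The first lemma describes the solutions of the subproblem in \eqref{SSE}.

\begin{lem}\label{saddle}
Let Assumptions \ref{Af}(1) and \ref{AQ} hold. Then $E$, $B$ and $\hat\lambda$ are differentiable and locally Lipschitz, with locally Lipschitz derivatives if the data are Lipschitz smooth. For each $x$, the saddle points of $\Phi(x,\cdot,\cdot)$ on $\X\times\Y$ form a nonempty set $\{T_\mu(x)\}\times Y_\mu(x)$. If
\[
r_\mu(x):=r(x,T_\mu(x))
\]
is positive, then $Y_\mu(x)$ is a singleton. Moreover, for $x\in\W$ and $y\in\Y$,
\begin{equation}\label{apriori}
\norm{\lambda(x,y)}\le C\mu^{-1/2},\qquad r_\mu(x)\le C\big(\dist(x,\K)+\sqrt\mu\big).
\end{equation}
\end{lem}
\begin{proof}
The map $D\mapsto\omega(D)$ is $C^\infty$ on symmetric matrices. Indeed, on a bounded set of matrices we may take $\omega$ compactly supported. Then $\omega(D)=\int\hat\omega(t)e^{itD}\,dt$ with $\hat\omega$ rapidly decreasing, and the $j$th derivative of $D\mapsto e^{itD}$ has norm at most $|t|^j$. Since $\dist(\cdot,\X)^2$ has a Lipschitz gradient, the first claim follows from the chain rule.

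The function $\Phi$ is $\frac1{2\mu}$-strongly convex in $w$, and it is concave in $y$ with Hessian $-r(x,w)^2I_p$. By the minimax theorem, its saddle points form a nonempty product set. Strong convexity and strong concavity give the uniqueness claims.

The bound on $\lambda$ follows from \eqref{defB}. Since $T_\mu(x)=w_\mu(x,y)$ for $y\in Y_\mu(x)$, formula \eqref{defw} gives $\norm{T_\mu(x)-\Pi_\X(x)}\le C\sqrt\mu$. Finally, $\dist(x,\X)+\norm{c(x)}\le C\dist(x,\K)$.
\end{proof}

\subsection{Basic properties of the stabilized semi-envelope}
We start with smoothness, which needs no constraint qualification. Define
\[
v_\mu(x):=x-T_\mu(x)+\nabla c(x)c(x),\qquad s(x,w):=(w-x,\,c(x))\in\R^{n+p},
\]
so that $\norm{s(x,w)}=r(x,w)$. Differentiating \eqref{defPhi} gives
\begin{equation}\label{gradPhi}
\nabla_x\Phi(x,w,y)=G(x,y)s(x,w),\qquad G(x,y):=\alpha(y)\,[\,-I_n,\ \nabla c(x)\,]+H(x,y),
\end{equation}
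where, with $\lambda=\lambda(x,y)$,
\[
H(x,y):=\Big[\,\nabla^2f(x)+\sum_{i=1}^p\lambda_i\nabla^2c_i(x)+\nabla_x\lambda\,\nabla c(x)\tp,\ \ \nabla_x\lambda\,\Big].
\]
The matrix $H$ is affine in $y$, with coefficients bounded on $\W$. Hence, for $x\in\W$ and $y,y'\in\Y$,
\begin{equation}\label{Gbounds}
\norm{H(x,y)}\le\frac C{\sqrt\mu},\qquad \norm{G(x,y)}\le\frac C\mu,\qquad \norm{G(x,y)-G(x,y')}\le\frac C{\sqrt\mu}\norm{y-y'} .
\end{equation}
The gradient of $\Psi_\mu$ is obtained by an argument of Danskin type.

\begin{lem}\label{grad}
Let Assumptions \ref{Af}(1) and \ref{AQ} hold. Then $\Psi_\mu$ is differentiable on $\R^n$, and $\nabla\Psi_\mu(x)=G(x,y)s(x,T_\mu(x))$ for every $y\in Y_\mu(x)$. For $x\in\W$ and such $y$,
\begin{equation}\label{gradest}
\norm{\nabla\Psi_\mu(x)-\alpha(y)v_\mu(x)}\le\frac C{\sqrt\mu}\,r_\mu(x),\qquad \norm{\nabla\Psi_\mu(x)}\le\frac C\mu\,r_\mu(x).
\end{equation}
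\end{lem}
\begin{proof}
The vector $g:=G(x,y)s(x,T_\mu(x))$ does not depend on $y\in Y_\mu(x)$, because either $y$ is unique or $s(x,T_\mu(x))=0$. Let $(w,y)$ and $(w',y')$ be saddle points at $x$ and $x'$. Then
\[
\Phi(x',w',y)-\Phi(x,w',y)\le\Psi_\mu(x')-\Psi_\mu(x)\le\Phi(x',w,y')-\Phi(x,w,y').
\]
The function $\Phi$ is a polynomial in $(w,y)$ whose coefficients are differentiable in $x$. Its first-order expansion at $x$ therefore has a remainder $o(\norm{x'-x})$ uniformly on $\X\times\Y$. As $x'\to x$, every cluster point of $(w',y')$ is a saddle point at $x$. Thus $\nabla_x\Phi(x,w',y)\to g$ and $\nabla_x\Phi(x,w,y')\to g$, and both outer terms above equal $\inner{g,x'-x}+o(\norm{x'-x})$. The estimates follow from \eqref{gradPhi} and \eqref{Gbounds}.
\end{proof}

The next proposition makes precise the cancellation described in the introduction.

\begin{prop}\label{lip}
Let Assumptions \ref{Af}(1) and \ref{AQ} hold. Then $T_\mu$ and $r_\mu$ are $C$-Lipschitz on $\W$. If the data are Lipschitz smooth, then $\nabla\Psi_\mu$ is $(C/\mu)$-Lipschitz on $\W$.
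\end{prop}
\begin{proof}
Let $(w,y)$ and $(w',y')$ be saddle points at $x,x'\in\W$. Put
\[
h:=\norm{x-x'},\qquad r:=r(x,w),\qquad a:=\norm{w-w'}+\sqrt\mu\,r\norm{y-y'},
\]
and let $\chi(\xi):=\Phi(\xi,w',y)-\Phi(\xi,w,y')$. The saddle property at $x'$ gives $\chi(x')\le0$. The saddle property at $x$, with the moduli of convexity and concavity, gives
\[
\chi(x)\ge\frac1{4\mu}\norm{w-w'}^2+\frac{r^2}2\norm{y-y'}^2\ge\frac{a^2}{8\mu}.
\]
For $\xi$ on the segment $[x,x']$, we have $\norm{s(\xi,w)}\le r+Ch$ and
\[
\nabla\chi(\xi)=G(\xi,y)\big(s(\xi,w')-s(\xi,w)\big)+\big(G(\xi,y)-G(\xi,y')\big)s(\xi,w).
\]
Using \eqref{Gbounds} and $\sqrt\mu\norm{y-y'}\le\sqrt2$, we get
\[
\norm{\nabla\chi(\xi)}\le\frac C\mu\Big(\norm{w-w'}+\sqrt\mu\norm{y-y'}(r+Ch)\Big)\le\frac C\mu(a+h).
\]
The mean value theorem now yields $a^2\le Ch(a+h)$, and so $a\le Ch$. This proves the claims on $T_\mu$ and $r_\mu$.

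If the data are Lipschitz smooth, then $G(\cdot,y')$ is $(C/\mu)$-Lipschitz on $\W$. By Lemma \ref{grad} and $r\le C$,
\begin{align*}
\norm{\nabla\Psi_\mu(x)-\nabla\Psi_\mu(x')}
&\le\norm{G(x,y)-G(x',y')}\,r+\norm{G(x',y')}\norm{s(x,w)-s(x',w')}\\
&\le\frac C\mu\big(hr+\sqrt\mu\,r\norm{y-y'}+h+\norm{w-w'}\big)\le\frac C\mu h .\qedhere
\end{align*}
\end{proof}

We turn to exactness. The following lemma moves a point of $\X$ to $\K$ in two stages. The first is a correction along the range of $Q$, as in the constraint dissolving mapping of \cite{XTWT}, and $\hat\lambda$ accounts for its effect on $f$. The second removes the remaining violation, essentially $B\ell$, by the error bound.

\begin{lem}\label{restore}
Let Assumptions \ref{Af}(1)--(2) and \ref{AQ} hold. Let $x\in\W$ and $w\in\X$, and write $r=r(x,w)$ and $\ell=\ell(x,w)$. Then there is $z\in\K$ with $\norm{z-x}\le Cr$ and
\[
\inner{\nabla f(x),z-w}\le\langle\hat\lambda(x),\ell\rangle+\beta\norm{B(x)\ell}+Cr^2 .
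\]
\end{lem}
\begin{proof}
Write $A=\nabla c(x)$, and omit the argument $x$ in $B$, $D$, $E$ and $\tau$. We have $r\le C$, $\norm\ell\le Cr$ and $\tau\le L_\tau r^2$. Put
\[
u:=-AE\ell,\qquad q:=\Pi_\X(w+Q(w)u),\qquad \nu:=w+Q(w)u-q\in\NX(q).
\]
Then $\norm u\le Cr$ and $\norm{q-w}\le\norm{Q(w)u}\le Cr$. Since $Q(q)\nu=0$ and $\inner{\nu,w-q}\le0$,
\[
\norm\nu^2=\inner{\nu,w-q}+\inner{\nu,(Q(w)-Q(q))u}\le C\norm\nu r^2 .
\]
Also $\norm{(Q(w)-Q(x))u}\le Cr^2$. Hence $q=w+Q(x)u+\xi$ with $\norm\xi\le Cr^2$, and
\[
\ell(x,q)=\ell-(D-\tau I_p)E\ell+A\tp\xi=B\ell+\tau E\ell+A\tp\xi .
\]
By \eqref{taylor}, $\norm{c(q)}\le\norm{B\ell}+Cr^2$. Let $z$ be a point of $\K$ nearest to $q$. The error bound gives $\norm{z-q}\le\kappa\norm{B\ell}+Cr^2$, and therefore $\norm{z-x}\le Cr$. To conclude, write $z-w=Q(x)u+\xi+(z-q)$ and note that $\inner{\nabla f(x),Q(x)u}=\langle\hat\lambda(x),\ell\rangle$.
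\end{proof}

Applied at $w=T_\mu(x)$, the lemma provides both a lower bound for $\Psi_\mu$ and a descent direction.

\begin{lem}\label{key}
Let Assumptions \ref{Af}(1)--(2) and \ref{AQ} hold. There is $C_1>0$ such that, for every $\mu\le\mu_0$ and $x\in\W$, some $z\in\K$ satisfies, with $r=r_\mu(x)$,
\begin{align}
\norm{z-x}&\le C_1r,\label{k1}\\
\Psi_\mu(x)&\ge f(z)+\Big(\frac1{2\mu}-C_1\Big)r^2,\label{k2}\\
\inner{v_\mu(x),x-z}&\ge(1-C_1\sqrt\mu-C_1r)\,r^2.\label{k3}
\end{align}
\end{lem}
\begin{proof}
Let $(w,y)$ be a saddle point at $x$. Write $d=w-x$, $A=\nabla c(x)$, $B=B(x)$, $\ell=\ell(x,w)$ and $\lambda=\lambda(x,y)$. Take $z$ from Lemma \ref{restore}, so that \eqref{k1} holds.

Since $B$ is symmetric, $y$ maximizes $\inner{\cdot,B\ell}-\frac{r^2}2\norm\cdot^2$ over $\Y$. Comparing $y$ with a vector of length $\beta$ in the direction of $B\ell$ (any direction if $B\ell=0$) gives
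\[
\beta\norm{B\ell}\le\inner{By,\ell}-\tfrac12\norm y^2r^2+\tfrac12\beta^2r^2 .
\]
Lemma \ref{restore} therefore yields
\begin{equation}\label{star}
\inner{\nabla f(x),z-w}\le\inner{\lambda,\ell}-\tfrac12\norm y^2r^2+Cr^2 .
\end{equation}
Together with \eqref{taylor}, this proves \eqref{k2}:
\[
f(z)\le f(x)+\inner{\nabla f(x),d}+\inner{\lambda,\ell}-\tfrac12\norm y^2r^2+Cr^2=\Psi_\mu(x)-\frac{r^2}{2\mu}+Cr^2 .
\]

Since $c(z)=0$, \eqref{taylor} gives $\norm{\ell(x,z)}\le Cr^2$. The optimality of $w$ gives $\inner{\nabla f(x)+A\lambda+\alpha(y)d,\,z-w}\ge0$. Using $A\tp(z-w)=\ell(x,z)-\ell$, \eqref{star} and \eqref{apriori}, we obtain
\[
-\alpha(y)\inner{d,z-w}\le\inner{\nabla f(x),z-w}-\inner{\lambda,\ell}+\inner{\lambda,\ell(x,z)}\le C\mu^{-1/2}r^2 .
\]
As $\alpha(y)\ge\frac1{2\mu}$, it follows that $\inner{d,z-x}=\norm d^2+\inner{d,z-w}\ge\norm d^2-C\sqrt\mu\,r^2$. Moreover,
\[
\inner{Ac(x),x-z}=\inner{c(x),c(x)-\ell(x,z)}\ge\norm{c(x)}^2-Cr^3 .
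\]
Adding the last two inequalities gives \eqref{k3}.
\end{proof}

Next we identify the zeros of $r_\mu$. The step that produces a bounded multiplier is classical in exact penalization; see \cite{Bur}.

\begin{prop}\label{fixed}
Let Assumptions \ref{Af}(1)--(2) and \ref{AQ} hold, and let $\mu\le\mu_0$. The following are equivalent: (a) $x$ is a first-order stationary point of \eqref{NCP}; (b) $x$ is B-stationary; (c) $r_\mu(x)=0$. At such a point, $\Psi_\mu(x)=f(x)$ and $\nabla\Psi_\mu(x)=0$.
\end{prop}
\begin{proof}
Write $A=\nabla c(x)$. If (a) holds with multiplier $\lambda$, then for $z\in\K$ we have $\inner{\nabla f(x),z-x}\ge-\inner{\lambda,A\tp(z-x)}\ge-C\norm\lambda\norm{z-x}^2$. This gives (b).

Assume (b). For $w\in\X$ and $t\in(0,1]$, the error bound provides $z_t\in\K$ with
\[
\norm{z_t-x-t(w-x)}\le\kappa t\norm{A\tp(w-x)}+Ct^2 .
\]
Insert $z_t$ in (b), divide by $t$ and let $t\downarrow0$. This gives $\inner{\nabla f(x),w-x}+\beta\norm{A\tp(w-x)}\ge0$ for all $w\in\X$. By the minimax theorem, there is $\lambda^*$ with $\norm{\lambda^*}\le\beta$ and
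\[
\inner{\nabla f(x)+A\lambda^*,w-x}\ge0\qquad(w\in\X).
\]
Assumption \ref{AQ} implies $Q(x)(\nabla f(x)+A\lambda^*)=0$. Since $\tau(x)=0$, we get $\hat\lambda(x)=E(x)D(x)\lambda^*$. The matrices $E(x)$ and $D(x)$ commute, so $\lambda(x,\lambda^*)=\lambda^*$. Now $\lambda^*\in\Y$, and $\Phi(x,x,y)=f(x)\le\Phi(x,w,\lambda^*)$ for all $(w,y)\in\X\times\Y$. Hence $(x,\lambda^*)$ is a saddle point, which gives (c).

If (c) holds, then $x=T_\mu(x)\in\K$, and \eqref{defw} gives (a). The last assertion follows from \eqref{defPhi} and Lemma \ref{grad}.
\end{proof}

The next estimate is the counterpart of \cite[Proposition 3.11]{HLTX}. The constant there is proportional to the least eigenvalue of $D$ on $\K$, which is zero for a degenerate problem.

\begin{prop}\label{angle}
Let Assumptions \ref{Af} and \ref{AQ} hold. There are $\gamma>0$, $\rho\in(0,\rho_0]$ and $\mu_{\max}\in(0,\min\{\mu_0,1/(4C_1)\}]$ such that, for $\mu\le\mu_{\max}$ and $x\in\cS\cap\U_\rho$,
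\[
\norm{P_\cS(x)v_\mu(x)}\ge\gamma\,r_\mu(x),\qquad \norm{P_\cS(x)\nabla\Psi_\mu(x)}\ge\frac\gamma{4\mu}\,r_\mu(x).
\]
For $\cS=\R^n$, this holds without Assumption \ref{Af}(3), taking $\rho_0=1$.
\end{prop}
\begin{proof}
Write $P=P_\cS(x)$, $v=v_\mu(x)$ and $r=r_\mu(x)$, and take $z$ from Lemma \ref{key}. If $\cS=\M$, then $c(x)=0$, and \eqref{taylor} and \eqref{manifold} give
\[
\norm{(I_n-P)(z-x)}=\norm{(\nabla c(x)^\dagger)\tp\ell(x,z)}\le Cr^2 .
\]
If $\cS=\R^n$, the left side is zero. In both cases, $\norm v\le Cr$, \eqref{k1} and \eqref{k3} imply
\[
C_1r\norm{Pv}\ge\inner{Pv,x-z}\ge(1-C\sqrt\mu-Cr)\,r^2 .
\]
By \eqref{apriori}, $r\le C(\rho+\sqrt\mu)$. So the bracket is at least $\frac12$ when $\rho$ and $\mu_{\max}$ are small, and the first inequality holds with $\gamma=1/(2C_1)$. By \eqref{gradest}, $\norm{P\nabla\Psi_\mu(x)}\ge(\gamma/2-C\sqrt\mu)\,r/\mu$. Decreasing $\mu_{\max}$ gives the second.
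\end{proof}

We can now prove the main theorem.

\begin{theo}\label{main}
Let Assumptions \ref{Af} and \ref{AQ} hold, and let $\cS=\M$ or $\cS=\R^n$. Then the following hold for every $\mu\le\mu_{\max}$ and $x\in\cS\cap\U_\rho$.
\begin{enumerate}
\item The point $x$ is first-order stationary for $\Psi_\mu$ over $\cS$ if and only if it is first-order stationary for \eqref{NCP}, or equivalently B-stationary. In that case $\Psi_\mu(x)=f(x)$.
\item If $\norm{P_\cS(x)\nabla\Psi_\mu(x)}\le\varepsilon$, then
\[
\norm{T_\mu(x)-x}+\norm{c(T_\mu(x))}\le C\mu\varepsilon,\qquad \res(T_\mu(x))\le C\varepsilon .
\]
\end{enumerate}
Assumption \ref{Af}(3) is not needed when $\cS=\R^n$.
\end{theo}
\begin{proof}
By Proposition \ref{angle} and \eqref{gradest}, $P_\cS(x)\nabla\Psi_\mu(x)=0$ if and only if $r_\mu(x)=0$. Part 1 then follows from Proposition \ref{fixed}.

For part 2, let $y\in\Y$ be arbitrary and put $w=w_\mu(x,y)$. By \eqref{defw},
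\[
-\nabla f(x)-\nabla c(x)\lambda(x,y)-\alpha(y)(w-x)\in\NX(w).
\]
Replacing $\nabla f(x)$ and $\nabla c(x)$ by their values at $w$ changes this vector by at most $C\mu^{-1/2}\norm{w-x}$. Also $\norm{c(w)}\le\norm{c(x)}+C\norm{w-x}$. Hence
\begin{equation}\label{resid}
\res(w)\le\frac C\mu\,r(x,w),\qquad \norm{c(w)}\le Cr(x,w).
\end{equation}
Now take $y\in Y_\mu(x)$, and use the bound $r_\mu(x)\le4\mu\varepsilon/\gamma$ from Proposition \ref{angle}.
\end{proof}

By compactness, $\U_\rho$ contains a set $\{x\in\M:\dist(x,\X)\le\rho'\}$ with $\rho'>0$, which is the type of neighborhood used in \cite{HLTX}.

The envelope also preserves the nature of each stationary point. For a function $h$ and a point $\bar x$ of a set $\Omega$, define the second-order growth rate
\[
\sigma(h,\Omega,\bar x):=\liminf_{\Omega\setminus\{\bar x\}\ni x\to\bar x}\frac{h(x)-h(\bar x)}{\norm{x-\bar x}^2},
\]
with value $+\infty$ at isolated points. A positive value means quadratic growth, and a negative value means descent of second order.

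\begin{theo}\label{minimizers}
Under the hypotheses of Theorem \ref{main}, the following hold for every $\mu\le\mu_{\max}$.
\begin{enumerate}
\item The function $\Psi_\mu$ on $\cS\cap\W$ and the function $f$ on $\K$ have the same minimum value and the same global minimizers.
\item A point of $\cS\cap\U_\rho$ is a local minimizer of $\Psi_\mu$ over $\cS$ if and only if it is a local minimizer of \eqref{NCP}.
\item At each first-order stationary point $\bar x$ of \eqref{NCP}, the rates $\sigma(\Psi_\mu,\cS,\bar x)$ and $\sigma(f,\K,\bar x)$ are both positive, both zero or both negative.
\end{enumerate}
\end{theo}
\begin{proof}
Choosing $w=x$ in \eqref{SSE} shows that $\Psi_\mu\le f$ on $\K$. Since $\mu\le1/(4C_1)$, Lemma \ref{key} assigns to each $x\in\W$ a point $z\in\K$ with
\begin{equation}\label{lower}
\Psi_\mu(x)\ge f(z)+\frac{r_\mu(x)^2}{4\mu}\ge f(z)+b\norm{z-x}^2,\qquad b:=\frac1{4\mu C_1^2}.
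\end{equation}
So the two minimum values agree, and every minimizer of $f$ on $\K$ minimizes $\Psi_\mu$. If $x$ minimizes $\Psi_\mu$ on $\cS\cap\W$, then \eqref{lower} forces $z=x$ and $f(x)=\min_\K f$. This proves part 1.

Let $\bar x$ be a first-order stationary point of \eqref{NCP}. Then $r_\mu(\bar x)=0$ and $\Psi_\mu(\bar x)=f(\bar x)$. By \eqref{k1} and Proposition \ref{lip},
\begin{equation}\label{near}
\norm{z-\bar x}\le\norm{x-\bar x}+C_1r_\mu(x)\le C\norm{x-\bar x} .
\end{equation}
A local minimizer of either problem in $\cS\cap\U_\rho$ is such a point $\bar x$, by Theorem \ref{main}. If it locally minimizes $\Psi_\mu$, then it locally minimizes $f$ on $\K$, because $f\ge\Psi_\mu$ there. The converse follows from \eqref{lower} and \eqref{near}. This proves part 2.

Denote the two rates by $\sigma_\Psi$ and $\sigma_f$. Since $\Psi_\mu\le f$ on $\K\subseteq\cS$, we have $\sigma_\Psi\le\sigma_f$. For any real $t<\sigma_f$ and all $x$ near $\bar x$, \eqref{lower} and \eqref{near} give
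\[
\Psi_\mu(x)-\Psi_\mu(\bar x)\ge t\norm{z-\bar x}^2+b\norm{z-x}^2 .
\]
If $\sigma_f>0$, choose $t>0$ to get $\sigma_\Psi\ge\frac12\min\{t,b\}>0$. If $\sigma_f=0$, use \eqref{near} and let $t\uparrow0$ to get $\sigma_\Psi\ge0$. This proves part 3.
\end{proof}

\subsection{A projected inexact gradient method for (SSE)}
The method of \cite[Section 3.3]{HLTX} extends to \eqref{SSE}, and it tolerates errors in $T_\mu$. Fix $\varepsilon\in(0,1]$ and $x_0\in\K$. At iteration $k$, find $y_k\in\Y$ such that $w_k:=w_\mu(x_k,y_k)$ satisfies $\norm{w_k-T_\mu(x_k)}\le\theta\mu\varepsilon$. Stop if $\norm{w_k-x_k}\le\mu\varepsilon$. Otherwise choose
\begin{equation}\label{PG}
x_{k+1}\in\Pi_\M\big(x_k+\eta P_\M(x_k)(w_k-x_k)\big).
\end{equation}
No second derivatives are evaluated.

\begin{theo}\label{rate}
Let Assumptions \ref{Af} and \ref{AQ} hold, and let the data be Lipschitz smooth. There are $\theta,\bar\eta,\bar\mu>0$, independent of $\varepsilon$ and $x_0$, with the following property. For $\mu\le\bar\mu$ and $0<\eta\le\bar\eta$, the method stops after at most
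\[
\frac{16\,(f(x_0)-\min_\K f)}{\gamma^2\eta\mu\,\varepsilon^2}
\]
updates, and its last point $w_k$ is $C\varepsilon$-stationary for \eqref{NCP}.
\end{theo}
\begin{proof}
Take $\theta\le\frac12$, $\bar\eta\le1$ and $\bar\mu\le\mu_{\max}$. Suppose that $x_k\in\M\cap\W$ and $\Psi_\mu(x_k)\le f(x_0)$, which is true for $k=0$. Write $r=r_\mu(x_k)$, $P=P_\M(x_k)$, $v=v_\mu(x_k)=x_k-T_\mu(x_k)$ and $h=P(w_k-x_k)$. By \eqref{lower} and \eqref{k1},
\[
r^2\le4\mu\big(\max_\K f-\min_\K f\big),\qquad \dist(x_k,\K)\le C_1r .
\]
Suppose the method does not stop. Then $r\ge\mu\varepsilon/2$, and so $\norm{h+Pv}\le2\theta r$ and $\norm h\le2r$. Since $x_k\in\M$, we have $\norm{x_{k+1}-x_k}\le2\eta\norm h\le4\eta r$. For small $\bar\mu$, the points $x_k$, $x_k+\eta h$ and $x_{k+1}$ therefore lie in $\U_\rho\subseteq\W$. As $\nabla c(x_k)\tp h=0$, \eqref{manifold} and \eqref{taylor} give
\[
\norm{x_{k+1}-x_k-\eta h}\le C\norm{c(x_k+\eta h)}\le C\eta^2r^2 .
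\]
By \eqref{gradest} and Proposition \ref{angle},
\[
\inner{\nabla\Psi_\mu(x_k),h}\le-\frac{\norm{Pv}^2}{2\mu}+\frac{C(\sqrt\mu+\theta)}\mu r^2\le-\Big(\frac{\gamma^2}2-C\sqrt\mu-C\theta\Big)\frac{r^2}\mu .
\]
Combining these bounds with \eqref{gradest} and Proposition \ref{lip}, we find
\[
\Psi_\mu(x_{k+1})-\Psi_\mu(x_k)\le-\frac\eta\mu\Big(\frac{\gamma^2}2-C(\sqrt\mu+\theta+\eta)\Big)r^2\le-\frac{\gamma^2\eta\mu\varepsilon^2}{16},
\]
once $C(\sqrt{\bar\mu}+\theta+\bar\eta)\le\gamma^2/4$. This closes the induction. The iteration bound follows because $\Psi_\mu\ge\min_\K f$ on $\W$. At termination $r(x_k,w_k)\le\mu\varepsilon$, and \eqref{resid} applies.
\end{proof}

The order $\varepsilon^{-2}$ is already known for prox-linear methods \cite{DP,ZLLX}. The content of Theorem \ref{rate} is that the envelope method keeps this order without nondegeneracy.

\subsection{Choice of the mapping $Q$}
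A projective mapping need not exist. Let $\X\subset\R^2$ be the convex hull of the origin and the points $(\pm1/j,1/j^2)$, $j\ge1$. Each of the latter points has a two-dimensional normal cone, so a projective mapping would vanish there. By continuity it would vanish at the origin, where the normal cone is only a ray. Our results cover such sets with $Q\equiv0$.

A richer $Q$ serves to lower the rank of $B$. Define the \emph{degree of degeneracy}
\[
m^*:=\max_{x\in\K}\Big(p-\dim\big(\nabla c(x)\tp\lin(\TX(x))\big)\Big).
\]
Condition \eqref{nondeg} says exactly that $m^*=0$.

\begin{prop}\label{rank}
Let Assumptions \ref{Af}(1) and \ref{AQ} hold.
\begin{enumerate}
\item If $Q$ is a projective mapping, there is $\delta^*>0$ such that $\rank B(x)\le m^*$ for all $x\in\R^n$ whenever $\delta\le\delta^*$. If \eqref{nondeg} also holds, then $\Psi_\mu=\psi_\mu$ on $\M$ for these $\delta$.
\item Let $x\in\W$, $m=\rank B(x)$ and $\zeta\in(0,1]$. A vector $y\in\Y$ with $\norm{w_\mu(x,y)-T_\mu(x)}\le\zeta$ can be found with $1+O(m^2\log(2+C/\zeta))$ projections onto $\X$, using $f$, $c$ and their gradients only at $x$.
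\end{enumerate}
\end{prop}
\begin{proof}
For $x\in\K$, we have $D(x)u=0$ if and only if $Q(x)\nabla c(x)u=0$. For a projective mapping this means $u\perp\nabla c(x)\tp\lin(\TX(x))$. So $D(x)$ has nullity at most $m^*$ on $\K$. The rank bound is trivial if $m^*=p$. Otherwise, consider the $(m^*+1)$th smallest eigenvalue of $D(x)$. It is continuous, positive on $\K$, and at least $\tau(x)$ everywhere. Since $\tau$ is coercive and positive off $\K$, this eigenvalue has a positive infimum $\delta^*$. The matrix $B(x)$ vanishes on the eigenvectors of $D(x)$ with eigenvalue at least $\delta$, which gives the rank bound.

If $m^*=0$, then $B=0$, $E=D^{-1}$ and $\nabla f+\nabla c\,\hat\lambda=J\nabla f$. The maximum in \eqref{SSE} is attained at $y=0$, and for $x\in\M$ we obtain \eqref{old}.

For part 2, let $\varphi(y):=\min_{w\in\X}\Phi(x,w,y)$. This function is concave, satisfies $|\varphi|\le C/\mu$ on $\Y$, and has maximum $\Psi_\mu(x)$. One projection gives $w=w_\mu(x,y)$, the value $\varphi(y)$ and the supergradient $B(x)\ell(x,w)-r(x,w)^2y$. Projecting $y$ onto $\range(B(x))$ does not decrease $\varphi$, so it suffices to maximize over an $m$-dimensional ball. By strong convexity,
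\[
\frac1{4\mu}\norm{w_\mu(x,y)-T_\mu(x)}^2\le\Phi(x,T_\mu(x),y)-\varphi(y)\le\Psi_\mu(x)-\varphi(y).
\]
If $m=0$, take $y=0$. Otherwise use the ellipsoid method, or bisection if $m=1$. For a concave function on an $m$-dimensional ball with values in $[-V,V]$, it reaches a gap of at most $2Ve^{-t/(2m^2)}$ in $t$ steps \cite[Theorem 2.4]{Bub}. Here $V=C/\mu$, and a gap of $\zeta^2/(4\mu)$ suffices.
\end{proof}

This count omits the one projection needed for $\tau(x)$, which \eqref{old} needs too. Dual cutting-plane methods are also used in \cite{ZLLX}, in the full dimension $p$. Here, with a projective mapping and $\delta\le\delta^*$, the dimension is at most $m^*$.

\section{Examples and Sharpness}
\subsection{Degenerate problems covered by the theorems}
The doubly stochastic matrices are obtained from $\X=[0,1]^{N\times N}$ with affine $c$. Assumption \ref{Af}(2)--(3) holds, whereas \eqref{nondeg} fails at every permutation matrix, since $\lin(\TX)=\{0\}$ there.

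For a nonconvex example, keep $\X$ and let $c(Z)=Z\tp Z-I_N$, with values in the symmetric matrices. Then $\K$ is the set of permutation matrices, and $\nabla c$ has full rank on $\K$. A matrix $V\in\TX(I_N)$ has nonpositive diagonal and nonnegative off-diagonal entries. Hence $\norm{V+V\tp}_F\ge\norm V_F$, which gives the error bound near $I_N$ and, by symmetry, near all of $\K$. Even Robinson's condition fails here, because $V+V\tp$ has nonpositive diagonal.

\subsection{Failure of the closed form under Robinson's condition}
Consider
\begin{equation}\label{ex}
\X=[0,2]^2\times[-1,1],\qquad c(x)=x_1-x_2-x_3^3,\qquad f(x)=x_1+x_2-|x_3|^3 .
\end{equation}
The second derivatives are locally Lipschitz. The box $\X=\prod_i[l_i,u_i]$ has the projective mapping $\mathrm{Diag}\big((x_i-l_i)^2(u_i-x_i)^2\big)$. On $\K$ we have $|x_1-x_2|\le1$, so $x_1-x_2$ can be both increased and decreased within $\X$. Thus Robinson's condition holds, and all results of Section 3 apply, with $m^*=1$.

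\begin{prop}\label{closedform}
For \eqref{ex}, let $g:\R^3\to\R^3$ be any differentiable mapping, and define
\[
\psi^g_\mu(x):=\min_{w\in\X}\ f(x)+\inner{g(x),w-x}+\frac1{2\mu}\norm{w-x}^2 .
\]
For every sufficiently small $\mu$, some global minimizer of \eqref{NCP} is not a first-order stationary point of $\psi^g_\mu$ over $\M$.
\end{prop}
\begin{proof}
On $\M$ we have $f=2\min\{x_1,x_2\}$. With $t_+=\max\{t,0\}$, the points $\Gamma(t):=(t_+^3,(-t)_+^3,t)$, $|t|<1$, are therefore global minimizers. Suppose they are all stationary for $\psi^g_\mu$ along some sequence $\mu\downarrow0$.

From $\psi_\mu^g(x)=f(x)-\frac\mu2\norm{g(x)}^2+\frac1{2\mu}\dist(x-\mu g(x),\X)^2$, we get
\[
\nabla\psi^g_\mu(x)=\nabla f(x)-g(x)-\frac d\mu+\nabla g(x)d,\qquad d:=\Pi_\X(x-\mu g(x))-x .
\]
Fix $x=\Gamma(t)$ and $i\in\{1,2\}$. For small $\mu$, the quantity $g_i(x)+d_i/\mu$ equals $0$ if $x_i>0$ and equals $g_i(x)_+$ if $x_i=0$. Also $d\to0$. The vector $(1,1,0)$ is orthogonal to $\nabla c(x)$, so stationarity gives in the limit
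\[
\sum_{i\in\{1,2\}:\ x_i=0}g_i(x)_+=2 .
\]
Thus $g_2(\Gamma(t))=2$ for $t>0$ and $g_1(\Gamma(t))=2$ for $t<0$. By continuity, $g_1(0)=g_2(0)=2$. The same identity at $t=0$ then reads $4=2$, a contradiction.
\end{proof}

\subsection{The role of the remaining assumptions}
The threshold $\mu_0$ is the same for all linear objectives with $\norm{\nabla f}=1$. This uniformity characterizes the error bound. The proof uses the familiar link between error bounds and bounded multipliers.

\begin{prop}\label{necessary}
Let $c$ satisfy Assumption \ref{Af}(1), and let Assumption \ref{AQ} hold. Then Assumption \ref{Af}(2) holds if and only if there is $\mu\in(0,1]$ such that, for every linear $f$ with $\norm{\nabla f}=1$, we have $\Psi_\mu=f$ at all B-stationary points of \eqref{NCP}.
\end{prop}
\begin{proof}
Proposition \ref{fixed} gives one direction. Conversely, fix such a $\mu$. There is $\Lambda>0$ that bounds $\norm{\lambda(x,y)}$ on $\K\times\Y$ for all these objectives. Given $w\in\X\setminus\K$, let $z$ be a nearest point of $\K$, and take $f=\inner{z-w,\cdot}/\norm{z-w}$. For $z'\in\K$ we have $\inner{z-w,z'-z}\ge-\frac12\norm{z'-z}^2$, so $z$ is B-stationary. Hence $\Psi_\mu(z)=f(z)=\max_{y\in\Y}\Phi(z,z,y)$, which forces $T_\mu(z)=z$. For $y\in Y_\mu(z)$, \eqref{defw} and \eqref{taylor} give
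\[
\norm{w-z}=-\inner{\nabla f,w-z}\le\inner{\lambda(z,y),\nabla c(z)\tp(w-z)}\le\Lambda\big(\norm{c(w)}+C\norm{w-z}^2\big).
\]
So $\dist(w,\K)\le2\Lambda\norm{c(w)}$ whenever $\dist(w,\K)\le1/(2\Lambda C)$. On the rest of the compact set $\X$, $\norm c$ is bounded away from zero. The error bound follows.
\end{proof}

Some regularity of $\M$, such as Assumption \ref{Af}(3), is needed by any envelope that keeps the constraint $x\in\M$. Take $\X=[-1,0]$, with $c(x)=0$ for $x\le0$ and $c(x)=x^7\sin(1/x)$ for $x>0$. The error bound holds because $\K=\X$. The infeasible points $1/(j\pi)\in\M$ converge to $\K$, and $c'\neq0$ at each of them. They are therefore stationary over $\M$ for every differentiable function.

\section{Conclusion}
We have extended the equivalence theorem of Hu, Liu, Toh and Xiao to degenerate problems and to arbitrary compact convex sets. The extension leaves the undetermined part of the multiplier to a dual variable, regularized by the squared residual of the subproblem. Under an error bound, with a constant rank condition when the equality constraints are kept, the resulting smooth envelope preserves stationary points, minimizers and the sign of second-order growth. For nondegenerate problems it reduces to the original one. The results are theoretical, and we have not tested the method numerically.

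\end{document}
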